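# A sharp temperature threshold for the contrastive landscape under sparse coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Pokle, Tian, Li and Risteski (2022) separated contrastive from non-contrastive learning for a one-layer ReLU encoder: the contrastive loss is minimized only at the ground truth, while the non-contrastive loss has bad minima that are not collapsed. Their theorem assumes that each sample has exactly one active feature. We prove the separation for independent Bernoulli features, with a constant fraction active at once, in every dimension $d\ge2$ and at every width $m\ge d$. Recovery now depends on the inverse temperature $\tau$. For an explicit $\tau_c$ that does not depend on the dimension, the contrastive minimizers are exactly the ground truth encoders when $\tau\le\tau_c-\log 2$, and these encoders are not even local minima when $\tau>\tau_c$. If masking keeps more than half of the coordinates and the density is below a constant, recovery holds if and only if $\tau\le\tau_c$. Every global minimum of the non-contrastive loss is bad, even under a constraint that forbids collapse.

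## 1 Introduction

Self-supervised methods train an encoder to give similar outputs on two augmentations of one sample. Contrastive learning (CL) also pushes different samples apart, and non-contrastive learning (non-CL) does not. To compare the two objectives, one can generate data from known features and ask which objective has those features as its minimizers.

Pokle et al. (2022) proposed this comparison for sparse coding with random masks. Their data model has independent Bernoulli latents, but their main theorem replaces these with one-hot latents. The proof depends on that restriction. On a one-hot input, the encoder reads a single column of its weight matrix, so the loss depends only on inner products of rectified columns. Once features occur together, positive and negative weights interact inside the ReLU, and unrelated samples share features.

In this paper, we analyze the Bernoulli model itself. The contrastive loss still identifies the features, but only up to a critical inverse temperature. Beyond it, a neuron lowers the loss by letting one feature inhibit another. We locate this transition within a window of length $\log 2$ in general, and exactly for sufficiently sparse data under light masking.

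## 2 Overview of Results

Each of $d$ features is active independently with probability $\beta$. An augmentation keeps each coordinate with probability $\alpha$. The encoder is a ReLU layer with $m\ge d$ neurons.

### 2.1 Landscape analysis

**Theorem (informal).** *Consider noiseless data with the identity dictionary and $\alpha\beta\le1/3$. There is an explicit $\tau_c=\log(1/\beta)+O_\alpha(1)$ such that, for all $m\ge d\ge2$:*

- *All minimizers of the non-contrastive loss are far from the ground truth, whether or not collapse is forbidden.*
- *The minimizers of the contrastive loss are the ground truth encoders for $\tau\le\tau_c-\log2$, and this fails for $\tau>\tau_c$.*
- *If $\alpha>1/2$ and $\beta\le c_0(2\alpha-1)^2$, with $c_0$ an absolute constant, the transition is exactly at $\tau_c$.*

The formal statement is Theorem 1 in Section 5.1, and its proof is in Appendix A. We also show that the last claim is false for every $\alpha\le1/2$.

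### 2.2 Robustness

Exact recovery persists for large finite batches. Approximate recovery holds for incoherent orthonormal dictionaries with small Gaussian noise. These statements are in Section 5.2 and are proved in Appendix B.

## 3 Related Work

**Contrastive learning (CL).** The closest result is Theorem 1 of Pokle et al. (2022). It assumes one-hot latents, the identity dictionary, no noise, infinitely many negatives, and a square weight matrix with unit columns. It shows that the contrastive minimizers are the permutation matrices. We take the model and the question from that paper.

Later work has used non-negativity in related ways. Kini et al. (2023) show that the supervised contrastive loss over free non-negative features is minimized by orthogonal frames. Wang et al. (2024) prove identifiability for the spectral loss over arbitrary non-negative encoders, with one output per latent class and with views that are independent given the class. In our model the joint law of two views has rank $2^d$, so that approach would need $2^d$ classes. Outside CL, Whittington et al. (2023) derive disentanglement of independent factors from non-negativity and norm constraints.

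**Non-contrastive learning (Non-CL).** Analyses of BYOL (Grill et al., 2020) and SimSiam (Chen and He, 2021) often ask how training avoids collapse (Tian et al., 2021). In the one-hot model of Pokle et al., every non-negative matrix with unit columns is a minimizer, including the ground truth. In the Bernoulli model we find that the ground truth is never a minimizer.

**Theoretical understanding.** Wen and Li (2021) analyze contrastive training on sparse coding data with activation probability $\Theta(\log\log d/d)$. Liao et al. (2026) treat imbalanced features at the same sparsity scale. These works allow much more noise than we do and describe the iterates of an algorithm. They do not determine the global minimizers.

Tian (2022) writes contrastive learning as a game over pair weights. Tian (2023) shows that ReLU creates local optima aligned with single features, in examples with uniform pair weights and no augmentation. Our first step combines the variational viewpoint with the neuron-by-neuron optimality test from convex neural networks (Bengio et al., 2005; Bach, 2017). The new work is the resulting dimension-free inequality for one ReLU neuron. Its proof uses standard biased Fourier analysis (O'Donnell, 2014) and the inequality of Harris (1960).

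## 4 Problem Setup

**Notation.** We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, entrywise for vectors and matrices. The coordinate vectors are $e_j$. For $m\times d$ matrices, define

$$
\mathcal F=\{W:\|W\|_F^2\le d\},\qquad
\mathcal U=\{W:\text{all columns have unit norm}\},
$$
$$
\mathcal P=\{W\ge0:\ W^\top W=I\}.
$$

Thus $\mathcal P\subset\mathcal U\subset\mathcal F$.

### 4.1 A sparse coding model set up

**Data generating process.** A sample is $x=Mz+\epsilon$. The dictionary $M\in\mathbb R^{p\times d}$ has orthonormal columns, the $z_j$ are independent Bernoulli$(\beta)$ variables with $0<\beta<1$, and $\epsilon\sim\mathcal N(0,\sigma_0^2I)$. Except in Corollary 2, we take $M=I$ and $\sigma_0=0$.

**Augmentation.** A view is $Dx$, where $D$ is diagonal with independent Bernoulli$(\alpha)$ entries and $0<\alpha\le1$. The pair $(a,a^+)$ consists of two independently masked views of one sample. A negative $a^-$ is a view of an independent sample. In particular, we do not reject a negative whose latent happens to equal that of $a$. Each view has independent Bernoulli$(q)$ coordinates, where $q=\alpha\beta$.

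**Network architecture.** The encoder is $h_W(a)=(Wa)_+$, and the similarity is $S_W(a,b)=\langle h_W(a),h_W(b)\rangle$.

**Non-contrastive loss function.** With tied weights, as in the theorem of Pokle et al.,

$$L_{\text{non-CL}}(W)=2-2\,\mathbb E S_W(a,a^+).$$

The columns of $W_+$ are the embeddings of the individual features. For $\xi\in[0,1)$, let

$$\mathcal U_\xi=\{W\in\mathcal U: W_+^\top W_+\succeq\xi I\}.$$

Then $\mathcal U_0=\mathcal U$, and every $\mathcal U_\xi$ contains $\mathcal P$. Any $\xi>0$ forces the feature embeddings to be linearly independent, which rules out collapse.

**Contrastive loss function.** With $K$ negatives and inverse temperature $\tau>0$,

$$L_K(W)=\mathbb E\Big[\log\Big(e^{\tau S_W(a,a^+)}+\sum_{k=1}^Ke^{\tau S_W(a,a_k^-)}\Big)-\tau S_W(a,a^+)\Big].$$

Our main object is the limit of $L_K-\log K$ (Wang and Isola, 2020):

$$L_{\rm CL}(W)=\mathbb E_a\log\mathbb E_{a^-}e^{\tau S_W(a,a^-)}-\tau\,\mathbb ES_W(a,a^+).$$

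## 5 Results

The *ground truth encoders* are the elements of $\mathcal P$. Their columns have disjoint supports, so each neuron responds to at most one feature, and $z=W^\top h_W(z)$. For $m=d$ they are the permutation matrices. We say that *CL recovers the ground truth* if

$$\operatorname*{argmin}_{W\in\mathcal F}L_{\rm CL}(W)=\mathcal P.$$

This implies the same identity over $\mathcal U$ and, when $m=d$, over matrices with unit rows.

### 5.1 Landscape analysis

Reparametrize $\tau$ by the increasing function

$$r=\frac{qe^\tau}{1-q+qe^\tau}\in(q,1).$$

Let $r_0=q+\frac35(\alpha-q)$, and let $r_c\in(q,\alpha)$ be the positive root of

$$r_c(2+r_c-q)=2\alpha .$$

Let $\tau_0$ and $\tau_c$ be the corresponding values of $\tau$. For example, $\alpha=0.5$ and $\beta=0.1$ give $\tau_0\approx2.19$ and $\tau_c\approx2.63$.

**Theorem 1 (Landscape with Bernoulli latents).** *There is an absolute constant $c_0>0$ such that the following hold whenever $m\ge d\ge2$ and $q=\alpha\beta\le1/3$.*

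*(a) For every $\xi\in[0,1)$,*
$$\operatorname*{argmin}_{W\in\mathcal U_\xi}L_{\text{non-CL}}(W)=\{W\ge0:\ W^\top W=\xi I+(1-\xi)\mathbf 1\mathbf 1^\top\}.$$
*This set is infinite, and its Frobenius distance from $\mathcal P$ is at least $\sqrt{\xi+(1-\xi)d}-1$.*

*(b) If $\tau\le\tau_0$, CL recovers the ground truth. Moreover, $\tau_c-\log2\le\tau_0<\tau_c$.*

*(c) If $\tau>\tau_c$, no element of $\mathcal P$ is a local minimum of $L_{\rm CL}$, even on $\mathcal U$.*

*(d) If $\alpha\ge1/2$, $\tau\le\tau_c$ and $q\le c_0(2\alpha-1+\tau_c-\tau)^2$, CL recovers the ground truth.*

*In particular, if $\alpha>1/2$ and $\beta\le c_0(2\alpha-1)^2$, then CL recovers the ground truth if and only if $\tau\le\tau_c$.*

Part (a) is elementary: without negatives, features that occur together are rewarded for having aligned embeddings.

For the other parts, we linearize the loss in $S_W$ at the ground truth. The linearization is a sum of one term $\Phi(w)$ per neuron, and we must show that $\Phi$ is positive away from the coordinate rays. A Fourier expansion and a coupling give (b). Perturbing a neuron from $e_1$ to $e_1-\varepsilon e_2$ gives (c). For (d), we show that a neuron with $\Phi(w)\le0$ must have a large positive weight. We then remove that weight and use induction on $d$.

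At $\alpha=1/2$, part (d) locates the transition within $O(\sqrt\beta)$. Some gap is unavoidable there.

**Proposition 1 (Heavy masking).** *For every $\alpha\le1/2$ and $\beta\in(0,1)$, there are $\tau_1<\tau_c$ and $d_0$ such that no element of $\mathcal P$ is a local minimum of $L_{\rm CL}$ on $\mathcal U$ when $\tau>\tau_1$ and $m\ge d\ge d_0$.*

**Remark 1.** The one-hot theorem has no condition on $\tau$. This agrees with the limit $\beta\to0$ at fixed $d$, in which nonzero samples become one-hot and $\tau_0\to\infty$. For fixed $\alpha$ and $\tau$, part (b) allows a positive density that does not depend on $d$, and hence $\Theta(d)$ active features per sample.

### 5.2 Robustness

**Corollary 1 (Finite batches).** *Assume the hypotheses of Theorem 1(b) or 1(d), with $\tau<\tau_c$. There is $K_0=K_0(d,\alpha,\beta,\tau)$ such that $\operatorname{argmin}_{\mathcal U}L_K=\mathcal P$ for all $K\ge K_0$ and $m\ge d$.*

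For an incoherent dictionary the mask averages out, so the relevant threshold is the one for $\alpha=1$.

**Corollary 2 (Incoherent dictionaries and noise).** *Fix $m\ge d\ge2$ and $\alpha\in(0,1]$. Suppose that $\beta$ and $\tau$ satisfy the hypotheses of Theorem 1(b) or 1(d) with $\alpha$ replaced by $1$. For each $\eta>0$ there is $\gamma>0$ with the following property. For any $p$, if $\max_{k,j}|M_{kj}|\le\gamma$ and $\sigma_0\le\gamma$, then every minimizer of $L_{\rm CL}$ over $\{W\in\mathbb R^{m\times p}:\|\alpha W\|_F^2\le d\}$ satisfies*
$$\min_{P\in\mathcal P}\|\alpha W-PM^\top\|_F\le\eta .$$

## 6 Conclusion

The separation between the two losses survives when many features are active together. Non-contrastive minimizers mix the features even when collapse is excluded. Contrastive minimizers recover them up to a critical inverse temperature.

Several questions remain. The constant $c_0$ from our proof is small, and outside the range of part (d) we locate the transition only within $\log 2$. The constants in the two corollaries depend on the dimension and are not explicit. We do not treat signed latents or training dynamics.

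## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau, P. Marcotte. Convex neural networks. *NeurIPS*, 2005.
- X. Chen, K. He. Exploring simple Siamese representation learning. *CVPR*, 2021.
- J.-B. Grill et al. Bootstrap your own latent. *NeurIPS*, 2020.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
- G. R. Kini, V. Vakilian, T. Behnia, J. Gill, C. Thrampoulidis. Symmetric neural-collapse representations with supervised contrastive loss: the impact of ReLU and batching. arXiv:2306.07960, 2023.
- H. Liao, Y. Zhou, S. Zhang, M. Wang, S. Zhang. Theoretical analysis of contrastive learning under imbalanced data: from training dynamics to a pruning solution. arXiv:2602.10357, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
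- A. Pokle, J. Tian, Y. Li, A. Risteski. Contrasting the landscape of contrastive and non-contrastive learning. arXiv:2203.15702, 2022.
- H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
- Y. Tian. Understanding deep contrastive learning via coordinate-wise optimization. *NeurIPS*, 2022.
- Y. Tian. Understanding the role of nonlinearity in training dynamics of contrastive learning. *ICLR*, 2023.
- Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- Y. Wang, Q. Zhang, Y. Guo, Y. Wang. Non-negative contrastive learning. *ICLR*, 2024.
- Z. Wen, Y. Li. Toward understanding the feature learning process of self-supervised contrastive learning. *ICML*, 2021.
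- J. Whittington, W. Dorrell, S. Ganguli, T. Behrens. Disentanglement with biological constraints: a theory of functional cell types. *ICLR*, 2023.

---

# Supplementary Material

## A LANDSCAPE ANALYSIS

### A.1 Proof for Theorem 1(a)

Let $W\in\mathcal U_\xi$ and $G=W_+^\top W_+$. Since $0\le h_W(a)\le W_+a$,

$$\mathbb ES_W(a,a^+)\le q\alpha\sum_jG_{jj}+q^2\sum_{i\ne j}G_{ij},$$

with equality if $W\ge0$. We have $G_{jj}\le1$, and $G-\xi I\succeq0$ then gives $G_{ij}\le1-\xi$ for $i\ne j$. All these bounds are attained exactly when $W\ge0$ and $G=G_*:=\xi I+(1-\xi)\mathbf 1\mathbf 1^\top$. Here we use that $G_{jj}=1$ forces column $j$ of $W$ to be non-negative.

The matrix $G_*^{1/2}$ equals $\sqrt\xi I$ plus a positive multiple of $\mathbf 1\mathbf 1^\top$, so its entries are positive. Thus $OG_*^{1/2}$, padded with zero rows, is a minimizer for every orthogonal $O$ near $I$. Finally, minimizers have operator norm $\sqrt{\xi+(1-\xi)d}$, while elements of $\mathcal P$ have operator norm $1$. ∎

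### A.2 Reduction to one neuron

We use the parameters

$$s=r-q,\qquad \kappa=1+s,\qquad \lambda=q(\alpha-r),\qquad \Delta=2\alpha-r(1+\kappa).$$

Note that $\Delta=2(\alpha-r)-rs$, and that $\Delta$ has the sign of $\tau_c-\tau$.

Let $\pi$ be the law of a view, and let $Q_W(b\mid a)\propto\pi(b)e^{\tau S_W(a,b)}$. Every $P\in\mathcal P$ has $S_P(a,b)=a\cdot b$, so all such $P$ give the same kernel $Q$. From now on $b\sim Q(\cdot\mid a)$. Given $a$, the coordinates of $b$ are independent, with mean $r$ where $a_j=1$ and mean $q$ where $a_j=0$. Unconditionally they are independent Bernoulli$(\kappa q)$ variables.

For $w\in\mathbb R^d$ and $f(a)=(w\cdot a)_+$, define

$$\Phi(w)=\lambda\|w\|^2+\mathbb Ef(a)f(b)-\mathbb Ef(a)f(a^+).$$

If $w\ge0$, then $f$ is linear and

$$\Phi(w)=q^2s\sum_{i\ne j}w_iw_j.\tag{A.1}$$

So $\Phi$ vanishes on the rays $\{te_j:t\ge0\}$. Call $\Phi$ a *certificate* if it is strictly positive everywhere else.

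**Lemma 1.** *For $W\in\mathbb R^{m\times d}$ with rows $W_{i*}$, and for $P\in\mathcal P$,*

$$L_{\rm CL}(W)-L_{\rm CL}(P)=\tau\sum_i\Phi(W_{i*})+\tau\lambda(d-\|W\|_F^2)+\mathbb E_a{\rm KL}\big(Q(\cdot\mid a)\,\|\,Q_W(\cdot\mid a)\big).\tag{A.2}$$

*If $\tau\le\tau_c$ and $\Phi$ is a certificate, then CL recovers the ground truth.*

*Proof.* For fixed $a$, the definition of $Q_W$ gives the Gibbs identity

$$\log\mathbb E_\pi e^{\tau S_W}=\tau\mathbb E_QS_W-{\rm KL}(Q\|\pi)+{\rm KL}(Q\|Q_W).$$

Subtract the same identity for $P$ and average over $a$. Since $S_W$ is a sum over neurons and $\mathbb E\,a\cdot(a^+-b)=\lambda d$, we obtain (A.2).

For $\tau\le\tau_c$ we have $\lambda>0$, so all terms on the right are non-negative on $\mathcal F$. If they vanish, every row lies on a coordinate ray. Then $S_W(a,b)=\sum_j\|W_{*j}\|^2a_jb_j$, and $Q_W=Q$ forces every column norm to be $1$. Hence $W\in\mathcal P$. ∎

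**Fourier identities.** Let $\langle F,G\rangle=\mathbb EF(a)G(a)$. Let $T_\theta$ multiply the degree-$k$ part of the $q$-biased Fourier expansion by $\theta^k$. If the pairs $(a_j,a'_j)$ are independent, with Bernoulli$(q)$ marginals and correlation $\theta$ of either sign, then $\mathbb EF(a)G(a')=\langle F,T_\theta G\rangle$.

To a vector $w$ we attach the following quantities:

$$A=w\cdot a,\qquad f=A_+,\qquad N=A_-,$$
$$\mu_\pm=\mathbb EA_\pm,\qquad \mu=\mu_+-\mu_-,\qquad \sigma^2={\rm Var}\,A=q(1-q)\|w\|^2 .$$

Let $V_k$ be the squared norm of the degree-$k$ part of $N$, and put

$$V=\sum_{k\ge1}V_k={\rm Var}\,N,\qquad H=\sum_{k\ge2}(k-1)V_k.$$

Since $f=A+N$ and $fN=0$, we have ${\rm Cov}(A,N)=-\mu_+\mu_--V$. As $A$ has degree one, it follows that

$$\langle f,T_\theta f\rangle=\mu_+^2+\theta(\sigma^2-2\mu_+\mu_--2V)+\sum_{k\ge1}\theta^kV_k,\tag{A.3}$$

$$\langle f,T_\theta N\rangle=(1-\theta)\mu_+\mu_--\sum_{k\ge2}(\theta-\theta^k)V_k.\tag{A.4}$$

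The left side of (A.4) is non-negative for $\theta\in[0,1]$. Dividing by $1-\theta$ and letting $\theta\uparrow1$ gives

$$H\le\mu_+\mu_-.\tag{A.5}$$

**Splitting $\Phi$.** Assume $\tau\le\tau_c$ and $q\le1/3$. Set

$$\rho=\frac{\alpha-q}{1-q},\qquad y=\frac{s}{1-q}<\rho,\qquad \omega_k=\frac{\rho^k-y^k}{\rho-y}.$$

The pair $(a,a^+)$ has correlation $\rho$, and $\lambda\|w\|^2=(\rho-y)\sigma^2$. By (A.3), $\Phi=\Phi_1+\Phi_2$, where $\Phi_2=\mathbb Ef(a)f(b)-\langle f,T_yf\rangle$ and

$$\Phi_1=\int_y^\rho\Big(2\mu_+\mu_-+2V-\sum_{k\ge1}k\theta^{k-1}V_k\Big)d\theta=(\rho-y)\Big(2\mu_+\mu_-+\sum_{k\ge1}(2-\omega_k)V_k\Big).\tag{A.6}$$

By (A.5), the integrand is at least $\mu_+\mu_-+V$.

**A coupling.** To bound $\Phi_2$, carry out these steps independently in each coordinate.

1. Draw $(a_j,b^\circ_j)$ with Bernoulli$(q)$ marginals and correlation $y$. Both equal $1$ with probability $qr$. Both equal $0$ with probability $\pi_{00}=1-2q+qr\ge1/3\ge q$.
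2. If both equal $0$, set $a'_j=1$ with probability $q/\pi_{00}$. In all other cases set $a'_j=0$.
3. Set $a''_j=a'_j$ with probability $s$, and $a''_j=0$ otherwise.

The event $\{a_j=0,\ b_j^\circ+a_j''=1\}$ has probability $q(1-r)+qs=q(1-q)$. We may therefore take $b=b^\circ+a''$, and

$$\Phi_2=\mathbb Ef(a)\big[f(b^\circ+a'')-f(b^\circ)\big].\tag{A.7}$$

Also, $a_j$ and $a'_j$ are Bernoulli$(q)$ and never both $1$. Their correlation is $-\chi$, where $\chi=q/(1-q)\le1/2$.

### A.3 Proof for Theorem 1(b)

**Lemma 2.** *If $q\le1/3$ and $\tau\le\tau_0$, then $\Phi(w)\ge(\rho-y)\mu_+\mu_-/12$.*

*Proof.* The hypothesis says $s\le\frac35(\alpha-q)$, so $\Delta\ge(\frac45-\frac35)(\alpha-q)>0$. In particular $\tau_0<\tau_c$, and the splitting above applies.

By Jensen's inequality,

$$\mathbb E[f(b)\mid a,b^\circ,a']\ge(w\cdot b^\circ+s\,w\cdot a')_+\ge f(b^\circ)-sN(a').$$

Use (A.4), together with $s(1+\chi)=y$ and $\chi+(-\chi)^k\le\chi(1+\chi)$. This gives

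$$\Phi_2\ge-s\langle f,T_{-\chi}N\rangle\ge-y\Big(\mu_+\mu_-+\frac12\sum_{k\ge2}V_k\Big).$$

Since $y\le\frac35\rho$, we have $y\le\frac32(\rho-y)$. Adding (A.6) yields

$$\frac{\Phi(w)}{\rho-y}\ge\frac12\mu_+\mu_-+\sum_{k\ge2}\Big(\frac54-\omega_k\Big)V_k.$$

Now $\omega_k\le\sum_{j=0}^{k-1}(3/5)^j$. So $\omega_2\le1.6$, $\omega_3\le1.96$, and $\omega_k\le2.5$ for $k\ge4$. In each case $\frac54-\omega_k\ge-\frac5{12}(k-1)$, and (A.5) finishes the proof. ∎

If $w$ has entries of both signs, then $\mu_+\mu_->0$ and Lemma 2 gives $\Phi(w)>0$. If $w\le0$, then $\Phi(w)=\lambda\|w\|^2$. If $w\ge0$, (A.1) applies. Thus $\Phi$ is a certificate, and Lemma 1 gives recovery.

It remains to prove $\tau_c\le\tau_0+\log2$. The value $\tau_0+\log 2$ corresponds to $r'=2r_0/(1+r_0)$. Since $2\alpha=(10r_0-4q)/3$,

$$r'(2+r'-q)-2\alpha\ge\frac{r_0(2+4r_0-10r_0^2)}{3(1+r_0)^2}+\frac q3 .$$

The right side is positive when $r_0\le2/3$. Otherwise, $r_0\le(3+2q)/5$ gives $q>1/6$ and $r_0\le11/15$, so the right side is at least $-1/27+1/18>0$. Hence $r'>r_c$. ∎

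### A.4 Proof for Theorem 1(c)

Write $w=(1,v)$ with $v\in\mathbb R^{d-1}$. In this subsection, $f,N,\mu,\mu_\pm$ refer to $v$. We also put $\nu_\pm=\mathbb E(v\cdot b)_\pm$, so that $\nu_+-\nu_-=\kappa\mu$.

The neuron $w$ computes $f+a_1g$, where $g=1-\min(1,N)$. Averaging over the first coordinate gives

$$\Phi(1,v)=\Phi(v)+qJ(v),\tag{A.8}$$

where

$$
\begin{aligned}
J(v)={}&\alpha-r-\alpha\,\mathbb Eg(a)g(a^+)+r\,\mathbb Eg(a)g(b)\\
&-2\,\mathbb Ef(a)g(a^+)+\kappa\,\mathbb Ef(a)g(b)+\mathbb Eg(a)f(b).
\end{aligned}
$$

Replace $v$ by $\varepsilon v$ with $\varepsilon>0$ small. Then $f$ becomes $\varepsilon f$ and $g$ becomes $1-\varepsilon N$. For fixed $d$, uniformly over bounded $v$, we obtain

$$\Phi(1,\varepsilon v)=q\varepsilon\Lambda(v)+O(\varepsilon^2).\tag{A.9}$$

After substituting $\nu_-=\nu_+-\kappa\mu$, the coefficient is

$$
\begin{aligned}
\Lambda(v)&=\Delta\mu_-+(r\kappa+\kappa-2)\mu_++(1-r)\nu_+\\
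&=-\Delta\mu+(2\alpha-1-q)\mu_++(1-r)\nu_+ .
\end{aligned}\tag{A.10}
$$

These identities, like (A.2), hold for all $\tau>0$ and $q\in(0,1)$.

**Lemma 3.** *If $\Lambda(v)<0$ for some $v$, then no $P\in\mathcal P$ is a local minimum of $L_{\rm CL}$ on $\mathcal U$.*

*Proof.* Some row of $P$ equals $ue_1$ with $u>0$. Replace it by $u(1,\varepsilon v)$. The similarities change by $O(\varepsilon)$, so the KL term in (A.2) is $O(\varepsilon^2)$. The column norms change by $O(\varepsilon^2)$. Since the loss is locally Lipschitz, renormalizing the columns also costs $O(\varepsilon^2)$. By (A.2) and (A.9), the loss changes by $\tau u^2q\varepsilon\Lambda(v)+O(\varepsilon^2)$, which is negative for small $\varepsilon$. ∎

Take $v=(-1,0,\dots,0)$. Then $\mu_+=\nu_+=0$ and $\Lambda(v)=q\Delta$. This is negative for $\tau>\tau_c$, which proves (c). ∎

### A.5 Proof for Theorem 1(d)

By (b), we may assume $\tau_0<\tau\le\tau_c$. Then $q\le c_0(1+\log2)^2$, so we can make $q$ smaller than any absolute constant. Below, $c,c_1,C$ are positive absolute constants that do not depend on $c_0$. The values of $c$ and $C$ may change between lines.

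Take $q\le10^{-3}$. We have $y>\frac35\rho\ge\frac35(\frac12-q)$. Also, $\Delta\ge0$ gives $2(\rho-y)\ge ry\ge y^2$. Hence

$$0.299\le y\le\sqrt3-1,\qquad y+y^2/2\le\rho\le1,\qquad 0.3\le r\le3/4.\tag{A.11}$$

Put $\delta=2\alpha-1+\Delta\le3$. On $[\tau_0,\tau_c]$ we have $dr/d\tau=r(1-r)\ge3/16$ and $d\Delta/dr\le-2$. Thus $\Delta\ge(\tau_c-\tau)/3$, and

$$q\le9c_0\delta^2.\tag{A.12}$$

We first prove positivity up to a small error.

**Lemma 4.** *Under (A.11), for $q$ below an absolute constant, every $w$ in every dimension satisfies*
$$\Phi(w)\ge c_1(\mu_+^2+V)-3q\sigma^2.$$

*Proof.* In the coupling,

$$\mathbb E[w\cdot a''\mid a,b^\circ]=\frac{sq}{\pi_{00}}\sum_jw_j\mathbf 1\{a_j=b_j^\circ=0\}.$$

This variable has mean $s\mu$ and variance at most $6q^3\|w\|^2\le9q^2\sigma^2$. Also $\mathbb Ef^2\le\sigma^2+\mu_+^2$. Applying Jensen's inequality and then Cauchy–Schwarz to (A.7) gives

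$$\Phi_2\ge R-3q(\sigma^2+\mu_+^2),\qquad R:=\mathbb Ef(a)\big[(w\cdot b^\circ+s\mu)_+-f(b^\circ)\big].$$

It suffices to prove $\Phi_1+R\ge c(\mu_+^2+V)$, since the term $3q\mu_+^2$ can then be absorbed.

*Case $\mu\ge0$.* The bracket in $R$ is at least $\max(0,s\mu-N(b^\circ))$. By (A.4), $\langle f,T_yN\rangle\le\mu_+\mu_-$. Therefore

$$R\ge(s\mu_+^2-2\mu_+\mu_-)_+\ge\tfrac12(\rho-y)(s\mu_+^2-2\mu_+\mu_-).$$

Since $\Phi_1\ge(\rho-y)(\mu_+\mu_-+V)$, we get $\Phi_1+R\ge(\rho-y)(V+s\mu_+^2/2)$. This suffices by (A.11).

*Case $\mu=-t<0$.* The bracket in $R$ is at least $-st\mathbf 1\{w\cdot b^\circ>0\}$, so

$$R\ge-y\langle f,T_y(t-N)_+\rangle .$$

Write $(t-N)_+=t-N+G$, where $G=(N-t)_+$, and let $E=\mathbb E(t-N)_+$. Since $\mu_-=t+\mu_+$, we have $\mathbb EG=E+\mu_+$.

Both $f$ and $G$ are convex functions of $A$, and $fG=0$. Lemma 6(i) therefore gives $\langle f,T_yG\rangle\le(1-y)\mu_+(E+\mu_+)$. Combining this with (A.4),

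$$\langle f,T_y(t-N)_+\rangle\le yt\mu_++(1-y)\mu_+E+\sum_{k\ge2}(y-y^k)V_k .$$

The integrand in (A.6) is non-negative, so in bounding $\Phi_1$ from below we may decrease $\rho$ to $y+y^2/2$. Use this value of $\rho$, also in $\omega_k$, for the rest of the proof. Then

$$\frac{2}{y^2}(\Phi_1+R)\ge2\mu_+^2+V_1-\sum_{k\ge2}(\omega_k-2y^{k-1})V_k-\frac{2(1-y)}y\mu_+E.\tag{A.13}$$

We claim that $\omega_k-2y^{k-1}\le(k-1)y$. For $k=2$ the left side is $y^2/2$. For $k\ge3$ it equals

$$\rho^{k-1}+y^{k-2}(\rho-y)+\sum_{j=2}^{k-2}\rho^jy^{k-1-j}\le(y+y^2)+(k-3)y,$$

which proves the claim. By Lemma 5, the sum in (A.13) is at most $yH\le yV_1$.

For the last term we use the quadratic bound $x_+\le(x+u)^2/(4u)$ for $u>0$, as in Scarf (1958). If $\mu_+>0$, take $u=\zeta\mu_+$ with $\zeta=1.01/y$. The variable $t-N$ has mean $-\mu_+$ and variance $V$, so

$$\mu_+E\le\frac{V+(\zeta-1)^2\mu_+^2}{4\zeta}.$$

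This also holds when $\mu_+=0$. Lemma 5 gives $V\le2V_1$, and hence

$$\frac{2(1-y)}y\mu_+E\le\frac{1-y}{1.01}V_1+\frac{(1-y)(1.01-y)^2}{2.02\,y^2}\mu_+^2 .$$

The last coefficient decreases in $y$ and is below $1.97$ at $y=0.299$. So the right side of (A.13) is at least

$$0.03\mu_+^2+\frac{1-y}{101}V_1\ge c(\mu_+^2+V).\qquad∎$$

We now show that $\Phi$ is a certificate by induction on $d$, starting from the trivial case $d=0$. Suppose that $\|w\|=1$ and $\Phi(w)\le0$. We must show that $w$ is a coordinate vector.

**Step 1: $w$ has a large positive entry.** Since $\sigma^2\le q$, Lemma 4 gives $\mu_+\le Cq$ and $V\le Cq^2$. Lemma 7 then gives

$$q(1-q)\le Cq^{3/2}+Cq\|w\|_\infty .$$

Thus $\|w\|_\infty\ge c$. Relabel the coordinates so that $|w_1|=\|w\|_\infty$.

Let $\partial_jF=F|_{a_j=1}-F|_{a_j=0}$. The function $\partial_1N$ has constant sign, and $q(1-q)(\mathbb E\partial_1N)^2\le V$. Therefore

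$$\mathbb E|\partial_1N|\le C\sqrt q.\tag{A.14}$$

If $w_1<0$, then $|\partial_1N|\ge|w_1|-f|_{a_1=0}$. The right side has mean at least $c-\mu_+/(1-q)$, which contradicts (A.14) for small $q$. So $w_1\ge c$.

**Step 2: the remaining entries contribute little.** Rescale $w$ to $(1,v)$, so that $\|v\|_\infty\le1$ and $\|v\|\le C$. From here on, all quantities refer to $v$, as in Section A.4.

Deleting a positive weight decreases the neuron's output, so $\mu_+\le Cq$. Also $\sqrt V\le\sigma\le C\sqrt q$. The bound (A.14) now reads $\mathbb E\min(1,N)\le C\sqrt q$. Since

$$\min(1,\mu_-)\le\mathbb E\min(1,N)+\sqrt V,$$

we get $\mu_-\le C\sqrt q$. Finally, $v\cdot b$ has mean $\kappa\mu$ and variance at most $Cq$, so $\nu_-\le C\sqrt q$.

**Step 3: a lower bound for $\Lambda(v)$.** Turning each zero of $a$ into a one with probability $qy$ produces a Bernoulli$(\kappa q)$ vector. Its inner product with $v$ has conditional mean $(1-qy)A+y\mu$. Jensen's inequality gives

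$$\nu_+\ge(1-q)\mu_+-\max(-\mu,0).$$

If $\mu\le0$, use the second line of (A.10). Since $1-r\ge1/4\ge\Delta/8$,

$$\Lambda(v)\ge(2\alpha-1-q)\mu_++\tfrac\Delta8(\nu_+-\mu)\ge(\delta/16-q)\mu_+.$$

If $\mu>0$, the first line gives $\Lambda(v)\ge((1+r)s-q)\mu_+\ge\mu_+/4$. In both cases,

$$\Lambda(v)\ge(\delta/16-q)\mu_+.\tag{A.15}$$

**Step 4: a lower bound for $J(v)$.** We have

$$\mathbb E(N-1)_+\le\frac{V}{4(1-\mu_-)}\le V.$$

Hence $1-\mu_-\le\mathbb Eg(a)\le1-\mu_-+V$. Since $0\le g\le1$ and ${\rm Var}\,g\le V$,

$$\mathbb Eg(a)g(a^+)\le\mathbb Eg(a)^2\le(1-\mu_-)^2+3V,\qquad \mathbb Ef(a)g(a^+)\le\mu_+ .$$

Both $f$ and $g$ are nondecreasing in $A$, and $\mathbb Eg(b)\ge1-\nu_-$. Apply Lemma 6(ii) to the three terms of $J$ that involve $b$:

$$
\begin{aligned}
J(v)\ge{}&\alpha-r-\alpha(1-\mu_-)^2+r(1-\mu_-)(1-\nu_-)\\
&-2\mu_++\kappa\mu_+(1-\nu_-)+(1-\mu_-)\nu_+-3V\\
={}&(1-\mu_-)\Lambda(v)+(\alpha-r)\mu_-^2-\mu_+\big((2-\kappa)\mu_-+\kappa\nu_-\big)-3V .
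\end{aligned}
$$

The equality uses $\nu_-=\nu_+-\kappa\mu$ and $r\kappa-\alpha=\alpha-r-\Delta$. By Step 2, (A.12) and (A.15), for small $c_0$,

$$J(v)\ge(\delta/32-C\sqrt q)\mu_+-3V\ge\delta\mu_+/64-3V.$$

**Step 5: closing the induction.** The induction hypothesis gives $\Phi(v)\ge0$. Since $4q/c_1\le1$, Lemma 4 implies

$$\Phi(v)\ge\frac{4q}{c_1}\Phi(v)\ge4qV-Cq^2\sigma^2.$$

Lemma 7 and Step 2 give $\sigma^2\le2V+8\mu_+$. Substitute these bounds into (A.8). By (A.12), for small $c_0$,

$$0\ge\Phi(1,v)\ge q\Big(\frac{\delta\mu_+}{64}+V-Cq\sigma^2\Big)\ge q\Big(\frac{\delta\mu_+}{128}+\frac V2\Big).$$

Thus $\mu_+=V=0$, so $\sigma=0$ and $v=0$. Hence $\Phi$ is a certificate, and Lemma 1 proves (d). ∎

### A.6 Proof for Proposition 1

Take $\tau=\tau_c$, so that $\Delta=0$, and fix $t>0$. Let $v\in\mathbb R^{2\ell}$ have entries

$$v_j=\frac{(-1)^j}{\sqrt{2\ell q(1-q)}}-\frac t{2\ell q}.$$

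By the Lindeberg central limit theorem, as $\ell\to\infty$,

$$v\cdot a\Rightarrow\mathcal N(-t,1),\qquad v\cdot b\Rightarrow\mathcal N(-\kappa t,\varsigma^2),\qquad \varsigma^2=\frac{\kappa(1-\kappa q)}{1-q}<\kappa^2.$$

The second moments are bounded, so $\mu_+\to\psi(t)$ and $\nu_+\to\varsigma\psi(\kappa t/\varsigma)$. Here $\psi(t)=\mathbb E(Z-t)_+$ for a standard normal $Z$. Since $\log\psi(t)\sim-t^2/2$, the ratio of the second limit to the first tends to $0$ as $t\to\infty$.

Because $2\alpha-1-q<0$, (A.10) gives $\Lambda(v)<0$ for suitable $t$ and $\ell$. For this fixed $v$, the inequality persists on an interval around $\tau_c$. Padding $v$ with zeros does not change $\Lambda(v)$, so Lemma 3 applies in all larger dimensions. For $\tau>\tau_c$, use $v=(-1,0,\dots,0)$ as before. ∎

## B ROBUSTNESS

### B.1 Proof for Corollary 1

We first check that $\Lambda(v)>0$ for all $v\ne0$.

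- Suppose $\tau\le\tau_0$. If $v$ has a negative entry, Lemma 2 bounds $\Phi(1,\varepsilon v)$ below by a positive multiple of $\varepsilon$, so $\Lambda(v)>0$. If $v\ge0$, then $\Lambda(v)=2s\mu_+>0$.
- Suppose $\tau_0<\tau<\tau_c$, under the hypotheses of (d). The proof of (A.15) applies to every $v$, which settles the case $\mu_+>0$. Otherwise $v\le0$ and $\Lambda(v)=\Delta\mu_->0$.

Use (A.9) near the coordinate vectors and compactness elsewhere. This gives $c>0$, now depending on $d,\alpha,\beta,\tau$, such that

$$\Phi(w)\ge c\min_j\|w-e_j\|\qquad\text{whenever }\|w\|=1.$$

Choose $b^K$ from the list $a^+,a_1^-,\dots,a_K^-$, giving each candidate $u$ probability proportional to $e^{\tau a\cdot u}$. By the law of large numbers, the law of $(a,b^K)$ converges to that of $(a,b)$.

Define $\Phi_K$ like $\Phi$, with $b^K$ in place of $b$ and $\lambda_K=\mathbb Ea_j(a_j^+-b_j^K)$ in place of $\lambda$. By symmetry $\lambda_K$ does not depend on $j$, so $\Phi_K(e_j)=0$ for all $j$. Convexity of log-sum-exp gives, for $W\in\mathcal U$ and $P\in\mathcal P$,

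$$L_K(W)-L_K(P)\ge\tau\sum_i\Phi_K(W_{i*}).$$

On the unit sphere, $\Phi_K-\Phi$ is a finite combination of fixed Lipschitz functions, with coefficients tending to $0$. It vanishes at every $e_j$. Once its Lipschitz constant is below $c$, the function $\Phi_K$ is a certificate. Every row of a minimizer then lies on a coordinate ray, and the elements of $\mathcal U$ with this property are exactly those of $\mathcal P$. ∎

### B.2 Proof for Corollary 2

Consider a sequence of models with $\gamma\to0$, and feasible matrices $W$ such that $\alpha WM\to W'$. Then $W'\in\mathcal F$. We claim that $L_{\rm CL}(W)\to L'(W')$, where $L'$ is the loss for the identity dictionary, no noise, and $\alpha=1$.

Independence of the mask entries gives

$$\mathbb E\|WDx-\alpha WMz\|^2\le(d^2+1)\gamma^2\|W\|_F^2\to0.$$

So the embedding $h$ of each view converges in $L^2$ to $(W'z)_+$. In particular, the positive-pair term of the loss converges.

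For the other term, note that $\|h\|\le d/\alpha+\|WD\epsilon\|$. Given $D$, the vector $WD\epsilon\in\mathbb R^m$ is Gaussian with uniformly bounded covariance. Hence the convex functions $\Psi(u)=\log\mathbb Ee^{\tau\langle u,h\rangle}$ obey a common bound $|\Psi(u)|\le C(1+\|u\|^2)$. They converge pointwise by uniform integrability, and so locally uniformly by convexity. Together with $L^2$ convergence, this gives convergence of $\mathbb E\Psi(h)$ and proves the claim.

If the corollary failed, there would be a sequence of minimizers violating it, with $\gamma\to0$. Pass to a subsequence on which $\alpha WM\to W'$. Comparison with the feasible matrices $PM^\top/\alpha$ gives $L'(W')\le L'(P)$. Theorem 1 then gives $W'\in\mathcal P$. Finally,

$$\|\alpha W-W'M^\top\|_F^2\le2d-2\langle\alpha WM,W'\rangle_F\to0,$$

a contradiction. ∎

## C TECHNICAL LEMMAS

We use the notation of Section A.2 and write $\partial_jF=F|_{a_j=1}-F|_{a_j=0}$.

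**Lemma 5 (degree one dominates).** *If $\mu\le0$, then $H\le V_1$ and $V\le2V_1$.*

*Proof.* We may assume $\mu_->0$, since otherwise $N=0$.

We first recall why truncation reduces relative variance. Let $X\ge0$ have positive mean, let $Y=\min(X,u)$ with $u>0$, and let $Z=X-Y$. Put $B=\mathbb EY^2/(\mathbb EY)^2$. Then $B\,\mathbb EY\le u$, and hence $B\Pr(Z>0)\le1$. Cauchy–Schwarz gives $B(\mathbb EZ)^2\le\mathbb EZ^2$. Therefore

$$B(\mathbb EX)^2\le\mathbb EY^2+2u\,\mathbb EZ+\mathbb EZ^2=\mathbb EX^2 .$$

Fix $j$ with $w_j\ne0$. Let $N^*$ be the larger of the two values of $N$ along coordinate $j$. Then $|\partial_jN|=\min(|w_j|,N^*)$. Averaging $N$ over $a_j$ gives

$$\bar N=N^*-p_j|\partial_jN|,$$

where $p_j=q$ if $w_j>0$ and $p_j=1-q$ otherwise. It follows that $|\partial_jN|=\min(|w_j|,\bar N/(1-p_j))$. The truncation inequality, with $\mathbb E\bar N^2\le\mathbb EN^2$, yields

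$$\mathbb E(\partial_jN)^2\le(1+V/\mu_-^2)(\mathbb E\partial_jN)^2 .$$

Multiply by $q(1-q)$ and sum over $j$. The left side becomes $\sum_kkV_k=V+H$, and the right side becomes $(1+V/\mu_-^2)V_1$.

Write $U=V-V_1$. By (A.5) and $\mu\le0$, we have $H\le\mu_-^2$. Thus

$$H(H+U)\le\mu_-^2(H+U)\le V_1(V_1+U).$$

This forces $H\le V_1$. Finally, $V\le V_1+H\le2V_1$. ∎

**Lemma 6 (two correlation inequalities).** *Let $F$ and $G$ be functions of $A=w\cdot a$.*

*(i) If both are convex in $A$, then $\theta\mapsto\langle F,T_\theta G\rangle$ is convex on $[0,1]$.*

*(ii) If both are nondecreasing in $A$, then $\mathbb EF(a)G(b)\ge\mathbb EF(a)\,\mathbb EG(b)$.*

*Proof.* (i) By the Fourier expansion, the second derivative is

$$q^2(1-q)^2\sum_{i\ne j}\langle\partial_i\partial_jF,T_\theta\partial_i\partial_jG\rangle .$$

By convexity, both second differences are everywhere zero or of the sign of $w_iw_j$. Since $T_\theta$ preserves non-negativity, every summand is non-negative.

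(ii) Flip the coordinates with $w_j<0$. Because $r>q$, both $F(a)$ and $\mathbb E[G(b)\mid a]$ are then nondecreasing in each coordinate. Harris's inequality states that two nondecreasing functions of independent bits have non-negative covariance, which is the claim. ∎

**Lemma 7 (variance bound).** *For every $w$,*
$$\sigma^2\le2V+2\mu_+\big(\mu_++5\sigma+3\|w\|_\infty\big).$$

*Proof.* Assume $w\ne0$. Let $Z=A-\mu$ and $u=\mu_++5\sigma+3\|w\|_\infty$. By independence,

$$\mathbb EZ^4\le\sigma^2(3\sigma^2+\|w\|_\infty^2)\le\sigma^2u^2/8 .$$

On the event $Z>u$ we have $f\le Z+\mu_+\le2Z$. Therefore

$$\mathbb EZf\le u\mu_++2\,\mathbb EZ^4/u^2\le u\mu_++\sigma^2/4.$$

Also $-\mathbb EZN\le\sigma\sqrt V\le\sigma^2/4+V$. Add these two bounds and use $\sigma^2=\mathbb EZf-\mathbb EZN$. ∎
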